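# THE COST OF NONADDITIVE COVARIATE MEANS IN ADDITIVE PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spline estimators in additive partial linear models are known to be asymptotically normal, and their penalized versions to have an oracle property, when the conditional mean of the linear covariates is additive and all components have smoothness above 3/2. We determine how far these assumptions can be weakened when the density of the $K$ nonparametric covariates is unknown and only bounded above and away from zero. Let the additive components have Hölder smoothness $p$, and let the conditional mean be a sum of functions of $r$ variables with smoothness $q$. For fixed dimensions, under moment and nondegeneracy conditions, uniform root-$n$ estimation is possible if and only if $s=p+q/r\ge1/2$. For $s<1/2$ and $K\ge2$, the minimax error is $n^{-\rho+o(1)}$, where

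$$\rho=s+\frac{\min(q,1)\,(2-2s-K/r)_+}{K+2\min(q,1)}.$$

The same exponent gives the smallest coefficient that variable selection can detect uniformly. The lower bound holds with independent normal errors. These results are special cases of a theorem in which both nuisance functions have arbitrary interaction orders.

*Key words and phrases:* Functional ANOVA, minimax lower bound, random design, regression spline, variable selection.

## 1. Introduction

An additive partial linear model (APLM) explains a response through a linear function of covariates $\boldsymbol X$ and a sum of univariate functions of covariates $Z_1,\ldots,Z_K$. Much of its appeal comes from the fact that additive functions can be estimated at one-dimensional rates (Stone (1985)). Liu, Wang, and Liang (2011) obtained asymptotically normal estimators of the linear coefficients from a single spline fit, and an oracle property for the SCAD penalty of Fan and Li (2001). They required no smoothness of the density of $\boldsymbol Z$. They did require smoothness above 3/2 for the components, and their Condition (C5) asks that $\Gamma(\boldsymbol z)=E(\boldsymbol X\mid\boldsymbol Z=\boldsymbol z)$ be additive and equally smooth.

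A model for the response gives no reason for $\Gamma$ to be additive. Li (2000) and Wang et al. (2011) instead placed conditions on the additive projection of $\Gamma$, and Yu, Mammen, and Park (2011) studied the resulting efficiency gains. That projection involves the density of $\boldsymbol Z$, however, and it can be rough even when $\Gamma$ is smooth. For series estimators, Donald and Newey (1994) bounded the bias by a product of two approximation errors, and Cattaneo, Jansson, and Newey (2018) allowed the number of terms to be proportional to $n$. Such results give sufficient conditions. They do not say whether interactions in $\Gamma$ must harm every estimator.

The closest lower bounds concern nuisance functions without additive structure. Robins et al. (2008, 2009) studied rates slower than root-$n$ and proposed estimators based on close pairs. When the design density is only bounded above and below, Aronow and Lopatto (2026) found the minimax exponent for a constant variance, and Dobriban et al. (2026) also obtained the upper bound. Hou and Li (2026) found the exponent for a pointwise treatment effect. For variance estimation in additive models, the matching bounds of Shen et al. (2020) assume independent covariates.

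We find the minimax exponent for the linear coefficients for every pair of interaction orders and every pair of smoothness indices of the two nuisance functions. In an APLM in which both have smoothness $p$, the root-$n$ threshold is $p=1/4$ when $\Gamma$ is additive and $p=K/(2K+2)$ when its interactions are unrestricted. The dimension therefore returns through $\Gamma$, although the regression model is exactly additive.

The lower bound faces two difficulties. A bump in one additive component affects an entire slab of the design space. Moreover, changing a coefficient adds a multiple of $\Gamma$ to $E(Y\mid\boldsymbol Z)$, and an additive function cannot absorb this change. We treat observations as edges of a sparse hypergraph and show that the relevant moments of priors fill an open set, adapting an argument of Erdős, Lovász, and Spencer (1979) for graph densities. A complex Gaussian shift then expresses the change of coefficient as a small change of these moments. Three other ingredients appear in Aronow and Lopatto (2026): truncated interpolation polynomials with separable representations, reweighting of priors, and factorization over connected components.

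Section 2 states the bounds, Section 3 works out special cases, and Section 4 discusses their scope. The conditions and all proofs are in the Appendix.

## 2. Minimax Estimation and Variable Selection

We observe $n$ independent copies of $(\boldsymbol X,\boldsymbol Z,Y)\in\mathbb R^d\times[0,1]^K\times\mathbb R$, where

$$Y=\boldsymbol X^{\mathrm T}\boldsymbol\beta+g(\boldsymbol Z)+\varepsilon,\qquad \boldsymbol X=\Gamma(\boldsymbol Z)+\boldsymbol U,\qquad E(\boldsymbol U\mid\boldsymbol Z)=\mathbf 0. \tag{2.1}$$

Both $d$ and $K$ are fixed, and $g$ includes an intercept. For $p>0$ and $1\le r\le K$, let $\mathcal H(p,r)$ consist of the sums $\sum_{|S|=r}h_S(\boldsymbol z_S)$ whose terms lie in a fixed Hölder ball of order $p$. We take $g\in\mathcal H(p_1,r_1)$ and each coordinate of $\Gamma$ in $\mathcal H(p_2,r_2)$. The APLM is the case $r_1=1$, and additivity of $\Gamma$ is the case $r_2=1$. Let $\mathcal P$ be the set of laws satisfying (A1)–(A4) in the Appendix.

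Write $\bar p_a=\min(p_a,1)$ and

$$s=\frac{p_1}{r_1}+\frac{p_2}{r_2},\qquad F(\theta)=s+\sum_{a=1}^2\bar p_a\Big(\theta-\frac1{r_a}\Big)_+.$$

If $s\ge1/2$, put $\rho=1/2$. If $s<1/2$, define $\theta_*$ and $\rho$ by

$$\rho=F(\theta_*)=1-K\theta_*/2. \tag{2.2}$$

The solution is unique and satisfies $1/K<\theta_*<2/K$, so $s\le\rho<1/2$. Equation (2.2) balances the bias and the standard deviation of an estimator that uses pairs of observations at distance $n^{-\theta}$.

### 2.1. The lower bound

**Theorem 1.** *Suppose that $s<1/2$, and let $\kappa>0$. For all large $n$ there are a number $b_n\ge2n^{-\rho-\kappa}$ and two priors on $\mathcal P$, one with $\boldsymbol\beta=\mathbf 0$ and one with $\boldsymbol\beta=(b_n,0,\ldots,0)^{\mathrm T}$, such that the total variation distance between the two laws of the sample tends to zero. Under both priors $\boldsymbol U$ and $\varepsilon$ are standard normal and independent of each other and of $\boldsymbol Z$. Consequently:*

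(I) $\displaystyle\liminf_{n\to\infty}\inf_{\widehat{\boldsymbol\beta}}\sup_{P\in\mathcal P}P\big(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\ge n^{-\rho-\kappa}\big)\ge1/2$.

(II) *Over the laws in $\mathcal P$ whose nonzero coefficients all have magnitude at least $n^{-\rho-\kappa}$, every selection procedure has maximal error probability at least $1/2-o(1)$.*

Adding a known linear function of $\boldsymbol X$ to $Y$ does not change total variation. Part (I) therefore also applies to an oracle that knows the set of nonzero coefficients, provided that set is nonempty.

### 2.2. Estimators that attain the exponent

Let $\mathcal G(m,r)$ be the sum, over $|S|=r$, of the tensor product spline spaces in $\boldsymbol z_S$ with $m$ equal subintervals per coordinate and fixed degree at least $\max(p_1,p_2,1)$. Let $\widehat{\boldsymbol\beta}$ be the least squares coefficient of $\boldsymbol X$ when the nonparametric part ranges over $\mathcal G(m_1,r_1)+\mathcal G(m_2,r_2)$. In an APLM, this fit deliberately includes interactions that are absent from $g$.

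For $s<1/2$ we use a second estimator. It combines the close pairs of Robins et al. (2008), the two-scale idea of Aronow and Lopatto (2026) and Dobriban et al. (2026), and the double cross-fitting of Newey and Robins (2018).

Split the sample into parts $I_0,I_1,I_2$ of size $\lfloor n/3\rfloor$. For any variable, let $R_a$ denote its residual from a least squares fit over $\mathcal G(m_a,r_a)$, computed on $I_a$ with $m_a=\lceil(n/\log^2n)^{1/r_a}\rceil$. Partition $[0,1]^K$ into cubes of side $h=1/\lceil n^{\theta_*}\rceil$. From each cube containing at least two observations of $I_0$, take the two with the smallest indices. Write $\Delta_e$ for the difference across such a pair $e$, and let $\widetilde{\boldsymbol\beta}$ solve

$$\sum_e(\Delta_eR_2\boldsymbol X)\{\Delta_eR_1Y-(\Delta_eR_1\boldsymbol X)^{\mathrm T}\boldsymbol\beta\}=\mathbf 0. \tag{2.3}$$

Either estimator is set to zero if it is not uniquely defined.

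**Theorem 2.** *Assume* (A1)–(A4).

(I) *If $m_a\asymp n^{1/r_a}$ and the combined spline space has dimension at most $n/2$, then $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(n^{-1/2}+n^{-s})$ uniformly over $\mathcal P$.*

(II) *If $s<1/2$, then $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(n^{-\rho}\log n)$ uniformly over $\mathcal P$.*

(III) *If $s>1/2$, choose $m_a\to\infty$ with $m_a^{r_a}=o(n)$ and $n^{1/2}m_1^{-p_1}m_2^{-p_2}\to0$. For each fixed law, $\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\to N(\mathbf 0,\mathbf D^{-1}\boldsymbol\Sigma\mathbf D^{-1})$ in distribution, where $\mathbf D=E(\boldsymbol U\boldsymbol U^{\mathrm T})$ and $\boldsymbol\Sigma=E(\varepsilon^2\boldsymbol U\boldsymbol U^{\mathrm T})$. If also $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then with probability tending to one the fit that uses only the active covariates is a local minimizer of the SCAD criterion with tuning parameter $\lambda_n$.*

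Parts (I) and (III) use the familiar argument for series estimators. They are included to show that the threshold in Theorem 1 is sharp. Combining the two theorems gives the following.

**Corollary 1.** *Over $\mathcal P$, uniform root-$n$ estimation is possible if and only if $s\ge1/2$. The minimax error in probability is $n^{-\rho+o(1)}$. So is the smallest size of the nonzero coefficients that permits uniformly consistent selection.*

For selection it suffices to threshold the appropriate estimator at $n^{-\rho}\log^2n$. For $s\ge1/2$, the lower bounds come from the normal linear submodel.

## 3. Examples

Consider an APLM with $K\ge2$, and write $(p,q,r)=(p_1,p_2,r_2)$ and $\bar q=\min(q,1)$. Since $\theta_*<2/K\le1$, equation (2.2) gives

$$\rho=s+\frac{\bar q\,(2-2s-K/r)_+}{K+2\bar q},\qquad s=p+\frac qr<\frac12. \tag{3.1}$$

Thus a single spline fit has the optimal exponent whenever $K\ge2r(1-s)$. Table 1 lists some special cases.

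**Table 1.** Root-$n$ conditions, and the exponents when they fail.

| $g$ | $\Gamma$ | Root-$n$ condition | $\rho$ otherwise |
|---|---|---|---|
| additive | order $r\le K/2$ | $p+q/r\ge1/2$ | $p+q/r$ |
| additive, $K\ge2$ | order $K$ | $p+q/K\ge1/2$ | $(Kp+q+\bar q)/(K+2\bar q)$ |
| order $K$ | order $K$ | $p_1+p_2\ge K/2$ | $(p_1+p_2+\bar p_1+\bar p_2)/(K+2\bar p_1+2\bar p_2)$ |

The last row serves as a check. For $p_1=p_2$ it agrees with the variance exponent of Aronow and Lopatto (2026). In general it agrees with the exponent of Hou and Li (2026) in the limit of an infinitely smooth treatment effect.

When $p=q$, the root-$n$ threshold in an APLM is $p=r/(2r+2)$. For example, with $K=3$ and $p=q=0.3$, the exponents for $r=1,2,3$ are $1/2$, $9/20$, and $5/12$.

When $q\le1$, formula (3.1) becomes

$$\rho=\max\Big\{p+\frac qr,\ \frac{Kp+2q}{K+2q}\Big\}.$$

The second term does not involve $r$. Once it dominates, knowing that the higher interactions of $\Gamma$ vanish does not improve the exponent at all.

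## 4. Discussion

Under (A1)–(A4), the normal limit and the oracle property obtained by Liu, Wang, and Liang (2011) extend to $p+q/r>1/2$ once the spline space is suitably enlarged. When $p+q/r<1/2$, no procedure is uniformly root-$n$ consistent, even if it knows the active variables. This remains true when the design density is confined to an arbitrarily small fixed neighborhood of the uniform density in supremum norm.

The lower bound is a minimax statement and does not concern one fixed law. Below the threshold we determine the exponent but not the subpolynomial factor. The estimators use the smoothness indices and interaction orders, and we make no claim about adaptation or efficiency.

## Appendix

Implicit constants do not depend on $n$ or on the law in $\mathcal P$. Null sets are ignored, and points of $[0,1)^K$ are written without boldface.

### A.1. Assumptions

Fix $C_0>1$. The Hölder ball of order $p$ consists of the functions whose derivatives up to order $\lceil p\rceil-1$ are bounded by $C_0$, with the highest ones Hölder continuous of order $p-\lceil p\rceil+1$ and constant $C_0$.

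(A1) $g\in\mathcal H(p_1,r_1)$, and every coordinate of $\Gamma$ is in $\mathcal H(p_2,r_2)$.

(A2) $\boldsymbol Z$ has a density $f$ with $C_0^{-1}\le f\le C_0$ on $[0,1]^K$.

(A3) $E(\boldsymbol U\boldsymbol U^{\mathrm T}\mid\boldsymbol Z)\succeq C_0^{-1}\mathbf I$, and every coordinate of $\boldsymbol U$ has conditional fourth moment at most $3C_0$.

(A4) $E(\varepsilon\mid\boldsymbol X,\boldsymbol Z)=0$ and $E(\varepsilon^2\mid\boldsymbol X,\boldsymbol Z)\le C_0$.

### A.2. Technical lemmas

In this subsection $s<1/2$, and the $Z_i$ are independent with a common density between $1/2$ and $2$.

*Scales.* Fix $\kappa>0$ and an integer $L\ge3$ with $\kappa L>1$. Let $D\ge1$ be the integer in Lemma A.3, which depends only on $K$ and $L$. Put $\gamma=\kappa/(3D+5)$, $\eta=n^{-\gamma}$, and $\theta_a=\max(\theta_*,1/r_a)$. For $a=1,2$, set

$$(m_a,T_a)=\begin{cases}(\lceil n^{\theta_a+\kappa}\rceil,\ 0),&p_a\le1,\\ (\lceil n^{1/r_a+\kappa}\rceil,\ \lceil(\theta_a-1/r_a)/\gamma\rceil),&p_a>1,\end{cases}$$

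$$t_a=\eta^{T_a},\qquad\delta_a=\eta m_a^{-p_a},\qquad b=\delta_1\delta_2t_1t_2\eta^{3D+1}.$$

Substituting, and using $\theta_a\le2/r_a$ and (2.2), we get

$$m_a^{r_a}\ge n^{1+\kappa},\qquad m_a^{-1}\le t_a\le1,\qquad t_a/m_a\le n^{-\theta_*}, \tag{A.1}$$

$$n^{-\rho-(p_1+p_2+1)\kappa}\lesssim b=o(n^{-\rho}). \tag{A.2}$$

*Patches.* Choose a nonnegative $C^\infty$ function $\psi$, supported in $[-1,1]$, whose integer translates sum to one. A *patch* of level $a$ is a triple $v=(a,S,\mathbf j)$ with $|S|=r_a$ and $\mathbf j\in\{0,\ldots,m_a\}^S$. Write

$$w_v(z)=m_az_S-\mathbf j,\qquad\psi_v(z)=\prod_{k\in S}\psi\{w_{v,k}(z)\}.$$

A point $z$ is *incident* with $v$ if $w_v(z)\in[-1,1)^S$. Otherwise $\psi_v(z)=0$. The *color* of $v$ is $(a,S,\mathbf j\bmod2)$. Every point is incident with exactly one patch of each color.

Give each patch the coefficient vector $c_v$ of a polynomial $P_{c_v}$ of degree at most $L$. With $c=(c_v)$, define

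$$u_a(z;c)=\sum_{v\text{ of level }a}\psi_v(z)P_{c_v}\{w_v(z)\}.$$

This is linear in $c$. If $\|c\|_\infty\le1$, the part of $\delta_au_a$ belonging to each $S$ has Hölder norm $O(\delta_am_a^{p_a})=O(\eta)$ of order $p_a$. Hence $\delta_au_a\in\mathcal H(p_a,r_a)$ for large $n$.

*Components and cores.* Two observations are *linked* if they are incident with a common patch. The connected classes are the *components*. At level $a$, two observations are *$S$-linked* if they share a patch of that level with index set $S$. Equivalently, their cell indices $\lfloor m_aZ_{ik}\rfloor$ differ by at most one for all $k\in S$.

A *core* at level $a$ is a set of observations in which each member is, for every $S$ of size $r_a$, $S$-linked to some other member. A union of cores is a core, so there is a maximal one, possibly empty. Its connected classes under level-$a$ links are called *pieces*. Each piece is itself a core.

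**Lemma A.1.** *With probability tending to one, every component has at most $L$ members. At either level, writing $(m,r)=(m_a,r_a)$, the expected number of pieces of size two is $O(n^2m^{-K})$. The expected number with size between $3$ and $L$ is $O(n^2m^{r-2K}+1)$.*

**Proof.** Given one observation, another is linked to it with probability $O(n^{-1-\kappa})$. The expected number of trees of links on $L+1$ observations is therefore $O(n^{1-\kappa L})=o(1)$. The members of a piece of size two have cell indices within one of each other in every coordinate, which gives the second claim.

Now take a piece of size $J\in[3,L]$. In coordinate $k$, divide it into *clusters*, the connected classes of the relation that cell indices differ by at most one. Let $C_k$ be the number of clusters and put $R=\sum_k(J-C_k)$. A given set of $J$ observations produces given cluster partitions with probability $O(m^{-R})$. Since $n\le m^r$, it suffices to show that

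$$R\ge2K+r(J-3)\qquad\text{or}\qquad R\ge rJ. \tag{A.3}$$

Group together the members that share a cluster in every coordinate. Suppose there are $J'$ groups, so that $R=K(J-J')+R'$ with $R'=\sum_k(J'-C_k)$. By connectedness, the groups can be ordered so that each one after the first shares at least $r$ clusters with an earlier one. Hence $R'\ge r(J'-1)$, and the first alternative in (A.3) holds if $J-J'\ge2$. This covers $r=K$, where $J'=1$.

There remains the case $r<K$ and $J'\ge J-1$. Let $\{i\}$ be a group of size one. Every cluster containing $i$ contains at least $r$ other groups. Otherwise, take the coordinate of that cluster, add one coordinate separating $i$ from each other group in it, and enlarge the result to a set $S$ of size $r$. No other member would be $S$-linked to $i$, contrary to the definition of a core. The same argument without the first coordinate gives $J'-1\ge r+1$.

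Observe that $R'$ is the sum, over groups and coordinates, of $1-1/x$, where $x$ is the number of groups in the relevant cluster. If $J'=J$, then $R\ge JKr/(r+1)\ge rJ$. If $J'=J-1$, the group of size two shares at least $r$ clusters with a group of size one. Therefore

$$R'\ge\frac{(J'-1)Kr+r^2}{r+1}>Kr+r(J'-2-r)+r-1\ge K-1+r(J'-2).$$

As $R'$ is an integer, $R=K+R'\ge2K+r(J-3)$. ∎

We next define weights that discount observations at which interpolation is expensive. Let

$$\omega_0(w)=1-e^{-\|w\|^2/\eta^2},\qquad\omega_l(w)=e^{-\|w\|^2/\eta^{2l}}-e^{-\|w\|^2/\eta^{2l+2}}\quad(l\ge1),$$

and put $V_l(w)=\omega_l(w)w/\|w\|^2$. The $\omega_l$ are nonnegative and sum to one for $w\ne0$.

Suppose $i$ belongs to a level-$a$ piece of size at most $L$. Let $S^*=\{1,\ldots,K\}$ if the piece has size two, and $S^*=\{1,\ldots,r_a\}$ otherwise. Let $N_i$ consist of the other members whose cell indices are within one of those of $i$ throughout $S^*$. With $w_{ij}=m_a(Z_i-Z_j)_{S^*}$, define

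$$\chi_{ai}=\sum_{\sum_jl_j\le T_a}\ \prod_{j\in N_i}\omega_{l_j}(w_{ij})\in[0,1].$$

For all other observations put $\chi_{ai}=1$.

**Lemma A.2.** *For $a=1,2$, $E\sum_i(1-\chi_{ai})=O(n^{2\rho})$.*

**Proof.** Condition on all level-$a$ cell indices and on $Z_i$. The $w_{ij}$ are then independent with bounded densities, so $\omega_l(w_{ij})$ has conditional mean $O(\eta^{l|S^*|})$. Summing over $\sum_jl_j>T_a$ shows that $1-\chi_{ai}$ has conditional mean $O(t_a^{|S^*|})$. Dropping the subscript $a$, Lemma A.1 and (A.1) bound the total by a constant times

$$n^2m^{-K}t^K+(n^2m^{r-2K}+1)t^r\le2n^2(t/m)^K+1\lesssim n^{2-K\theta_*}=n^{2\rho}.\qquad∎$$

Consider a component labeled $z_1,\ldots,z_J$, with $J\le L$. Its *shape* $H$ records, for each color, which of these points share a patch. The shape determines the cores, the pieces, and the sets $N_i$. We use two kinds of *atoms*.

- The one-point atoms are $\psi_v(z_i)$ and $w_{v,k}(z_i)$, for $z_i$ incident with $v$.
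- The two-point atoms are the coordinates of $\eta^{l+1}V_l\{m_a(z_i-z_j)_S\}/4$, for linked $i\ne j$, $a\in\{1,2\}$, $l\le T_a$, and $S\subset\{1,\ldots,K\}$.

All atoms are bounded by one; see (A.5) below. For a formal polynomial in the atoms and other variables, define $\|\cdot\|_*$ by summing the absolute values of its coefficients, giving weight $\eta^{-2x}$ to a monomial of degree $x$ in the atoms. This norm is submultiplicative.

**Lemma A.3.** *There is an integer $D=D(K,L)$ with the following property. For each $a$ and $i\le J$, there is a coefficient vector $\ell_{ai}$, supported on the level-$a$ patches of the component, such that*

$$u_a(z_j;\ell_{ai})=\chi_{ai}I(i=j),\qquad j\le J. \tag{A.4}$$

*The entries of $\ell_{ai}$, and $\chi_{ai}$ itself, are polynomials in the atoms that are determined by $H$ and $n$. They have degree at most $D$ and norm $O(t_a^{-1}\eta^{-D})$. Also, $u_a(z_i;c)$ has degree at most $D$ in the atoms and norm $O(\eta^{-D})$.*

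**Proof.** Fix $a$. Let $\Psi_{i,S}$ be the sum of the $\psi_v$ over level-$a$ patches that have index set $S$ and are incident with $z_i$. It equals one at $z_i$ and vanishes at observations not $S$-linked to $i$.

No set strictly containing the maximal core is a core. We can therefore remove the other observations one at a time so that each $i$, when removed, has a set $S(i)$ for which it is $S(i)$-linked to no remaining observation. For these $i$, put $e_i=\Psi_{i,S(i)}$.

For a piece $\{i,j\}$, choose sets $S_k\ni k$ of size $r_a$ and put

$$e_i(z)=\sum_{l\le T_a}\sum_{k=1}^K\Psi_{i,S_k}(z)\,m_a(z-z_j)_k\,V_{l,k}(w_{ij}).$$

For $i$ in a larger piece, put

$$e_i(z)=\Psi_{i,S^*}(z)\sum_{\sum_jl_j\le T_a}\ \prod_{j\in N_i}\big\langle m_a(z-z_j)_{S^*},V_{l_j}(w_{ij})\big\rangle.$$

Since $\langle w,V_l(w)\rangle=\omega_l(w)$, we have $e_i(z_j)=\chi_{ai}I(i=j)$ whenever both indices are in the core.

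Starting from any $e_i$, go through the removed observations $j\ne i$ in reverse order of removal. At each, subtract $e_j$ times the current value at $z_j$. This makes the value at $z_j$ zero without changing the values on the core or at observations removed after $j$. If $i$ was itself removed before $j$, the value at $z_j$ is already zero and nothing changes. The resulting function satisfies (A.4).

To find its coefficients on a patch $v$, use

$$m_a(z-z_j)_k=w_{v,k}(z)-w_{v,k}(z_i)+w_{v',k}(z_i)-w_{v',k}(z_j),$$

where $v'$ is a level-$a$ patch shared by $i$ and $j$ whose index set contains $k$. Each product of entries of the $V_{l_j}$ is $O(\eta^{-T_a-L})$ times a product of atoms. The subtraction steps multiply only by polynomials in one-point atoms with bounded coefficients. All degrees, including that of $u_a(z_i;c)$, are bounded by some $D_0(K,L)$. Take $D=L+2D_0$. ∎

The next lemma lets a random density produce products of atoms.

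**Lemma A.4.** *For every positive integer $M$, there are a finite set $\Lambda\ni0$ not depending on $n$, independent random elements $\sigma_v$, and random functions $\pi_\lambda$, $\lambda\in\Lambda$, with the following properties.*

(i) *We have $\pi_0=1$ and $|\pi_\lambda|\le1$. The value $\pi_\lambda(z)$ involves only the $\sigma_v$ of patches incident with $z$.*

(ii) *For $\boldsymbol\lambda\in\Lambda^J$, put $\Phi_{\boldsymbol\lambda}=E\prod_i\pi_{\lambda_i}(z_i)$. Let $A$ be a monomial of degree $x\le M$ in the atoms of a shape $H$. Then either $|\Phi_{\boldsymbol\lambda}|\le\eta^M$ on all components of that shape, or*

$$\eta^{2x}A\,\Phi_{\boldsymbol\lambda}=\eta^{x'}\Phi_{\boldsymbol\lambda'}$$

*on all of them, where $x'\ge0$ and $\boldsymbol\lambda'$ depend only on $H$, $A$, and $\boldsymbol\lambda$.*

**Proof.** The function $V_l(w)$ is the integral of $we^{-y\|w\|^2}$ over $y$ in a subinterval of $[0,\eta^{-2l-2}]$. For a standard normal vector $\xi$,

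$$w_ke^{-y\|w\|^2}=(2y)^{-1/2}E\big\{\xi_k\sin(\sqrt{2y}\,\langle\xi,w\rangle)\big\}.$$

Thus $V_{l,k}$ is a mixture of the functions $\sin\langle\Omega,w\rangle$ with respect to a signed measure of total variation at most $2\eta^{-l-1}$. Hence there are a random pair $(B,\Omega)$ with $|B|\le1$, and an independent uniform phase $\Theta$, such that

$$\tfrac14\eta^{l+1}V_{l,k}(w-w')=E\big[B\sin(\langle\Omega,w\rangle+\Theta)\cos(\langle\Omega,w'\rangle+\Theta)\big]. \tag{A.5}$$

Attach to each patch an independent triple $(B,\Omega,\Theta)$ for every $(a,S,l,k)$ with $l\le T_a$. Form a finite list of *basic functions* of $z$. For each color, the list contains the one-point atoms and the two factors in (A.5). The latter are evaluated at $m_az_S$, using the triple of the patch of that color incident with $z$.

Take $2M$ independent copies of this construction, and let $\sigma_v$ collect everything attached to $v$. An index $\lambda$ selects, in each copy, either nothing or one basic function. Let $\pi_\lambda$ be the product of the selected functions, each multiplied by $\eta$. The index $0$ selects nothing.

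If $\boldsymbol\lambda$ uses at least $M$ copies, then $|\Phi_{\boldsymbol\lambda}|\le\eta^M$. Otherwise, assign a different unused copy to each factor of $A$. Selecting a one-point atom in that copy multiplies $\Phi_{\boldsymbol\lambda}$ by $\eta$ times the atom. For a two-point atom, select the two factors of (A.5) at $i$ and $j$, using a color in which they share a patch. This multiplies $\Phi_{\boldsymbol\lambda}$ by $\eta^2$ times the atom. ∎

A *template* $\vartheta$ with $Q$ types consists of two arrays. The first gives a coefficient vector for each color and type. The second gives a real number $W_\lambda(\alpha)$ for each $\lambda\in\Lambda$ and each tuple $\alpha$ containing one type per color.

Give the patches independent uniform types, independently of the $\sigma_v$. The first array then determines $c_v$. The second determines $W_\lambda(z)$ through the types of the patches incident with $z$.

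Fix an integer $N$. Consider all connected shapes $H$ on $J\le L$ points, whether or not they can occur geometrically. For $\boldsymbol\lambda\in\Lambda^J$, and a multi-index $\nu$ on the coefficients of the patches of $H$ with $|\nu|\le N$, define

$$\mu_\vartheta(H,\boldsymbol\lambda,\nu)=E_\vartheta(W_{\boldsymbol\lambda}c^\nu),\qquad W_{\boldsymbol\lambda}=\prod_{i=1}^JW_{\lambda_i}(z_i).$$

The array $\mu_\vartheta$ is polynomial in $\vartheta$ and does not depend on $n$. It lies in the finite-dimensional space $\mathcal V$ of real arrays that are invariant under relabeling of the points.

**Lemma A.5.** *Fix $\tau>0$. Let $\mathcal O$ be the open set of templates whose coefficient vectors have entries in $(-1,1)$ and which satisfy $|W_0(\alpha)-1|+\sum_{\lambda\ne0}|W_\lambda(\alpha)|<\tau$ for all $\alpha$. For a suitable $Q$, there is $\vartheta_0\in\mathcal O$ such that $\{\mu_\vartheta:\vartheta\in\mathcal O\}$ contains a neighborhood of $\mu_{\vartheta_0}$ in $\mathcal V$.*

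**Proof.** Choose one triple $(H,\boldsymbol\lambda,\nu)$ from each relabeling class. We first show that, with $L$ types, the corresponding polynomials are linearly independent.

In a nontrivial linear combination, choose a participating triple with the largest number of patches. Assign distinct types to its patches of each color. The resulting monomial determines the triple up to relabeling. Any participating triple that produces this monomial has at least as many patches, hence exactly as many. Its assignment is then also injective, so it is the same triple. The monomial therefore cannot cancel.

The polynomials vanish at $W=0$, so no nontrivial combination is constant. It follows that the ranges of the Jacobians at finitely many templates $\vartheta^1,\ldots,\vartheta^R$ together span $\mathcal V$.

Take $Q=RL$, divide the types into $R$ blocks, and use $\vartheta^j$ in block $j$. Set $W_\lambda(\alpha)=0$ unless all entries of $\alpha$ lie in one block. If $H$ has $|H|$ patches, its connectedness gives

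$$\mu_\vartheta(H,\boldsymbol\lambda,\nu)=R^{-|H|}\sum_{j=1}^R\mu_{\vartheta^j}(H,\boldsymbol\lambda,\nu).$$

Varying the blocks separately shows that the Jacobian at this template maps onto $\mathcal V$. Some maximal minor is therefore a nonzero polynomial, and it cannot vanish throughout the nonempty open set $\mathcal O$. Apply the inverse function theorem at a point of $\mathcal O$ where it is nonzero. ∎

### A.3. Proof of Theorem 1

It suffices to treat $d=1$, since independent standard normal covariates can be appended. Fix $N$ with $\gamma N\ge4$. Apply Lemma A.4 with $M=3DN$, and then Lemma A.5. The template $\vartheta_0$ and the neighborhood so obtained do not depend on $n$.

*Step 1: the priors.* For $\vartheta\in\mathcal O$, put

$$g=\delta_1u_1(\cdot;c),\qquad\Gamma=\delta_2u_2(\cdot;c),\qquad\tilde f(z)=\sum_\lambda W_\lambda(z)\pi_\lambda(z),\qquad f=\tilde f\Big/\!\int\!\tilde f.$$

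Then $|\tilde f-1|<\tau$. Choose $\tau\le1/3$ small enough that $f$ satisfies (A2). It also lies between $1/2$ and $2$. Take $U$ and $\varepsilon$ to be independent standard normal variables, independent of $Z$.

Let $\Pi_\vartheta$ be the law of the types and the $\sigma_v$, reweighted in proportion to $(\int\tilde f)^n$. Write $P_{\vartheta,\beta}$ for the law of the sample under this prior with coefficient $\beta$.

Let $P^*$ be the law obtained from $\Pi_{\vartheta_0}$ when the responses are instead

$$Y_i=b_iX_i+g(Z_i)+\varepsilon_i,\qquad b_i=b\chi_{1i}\chi_{2i}.$$

Given $(f,g,\Gamma)$, the Kullback–Leibler divergence between this experiment and the one with coefficient $b$ is $\frac12E\sum_i(b-b_i)^2X_i^2$. By Lemma A.2 and (A.2), it is $O(b^2n^{2\rho})=o(1)$ uniformly. Hence

$$\mathrm{TV}(P^*,P_{\vartheta_0,b})\to0. \tag{A.6}$$

We shall find $\vartheta_1\in\mathcal O$ with $\mathrm{TV}(P^*,P_{\vartheta_1,0})\to0$.

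*Step 2: factorization.* Let $\mathcal E$ be the event that all components have at most $L$ members and all $|X_i|$ and $|Y_i|$ are at most $\log n$. Its probability tends to one uniformly under all the laws just defined. We work on $\mathcal E$.

For a component with data $(x_i,z_i,y_i)_{i\le J}$, and with $\phi$ the standard normal density, put

$$G(c)=\prod_{i=1}^J\frac{\phi\{x_i-\delta_2u_2(z_i;c)\}\,\phi\{y_i-\delta_1u_1(z_i;c)\}}{\phi(x_i)\phi(y_i)}.$$

Define $G^*(c)$ by replacing $y_i$ with $y_i-b_ix_i$ in the numerator.

The reweighting cancels the normalization of $f$, and different components use disjoint patches. Thus the densities of $P_{\vartheta,0}$ and $P^*$ are constant multiples of $\prod_{i\le n}\phi(x_i)\phi(y_i)$ times the product, over components, of

$$\mathcal L_\vartheta=\sum_{\boldsymbol\lambda}\Phi_{\boldsymbol\lambda}E_\vartheta\{W_{\boldsymbol\lambda}G(c)\}\qquad\text{and}\qquad\mathcal L^*=\sum_{\boldsymbol\lambda}\Phi_{\boldsymbol\lambda}E_{\vartheta_0}\{W_{\boldsymbol\lambda}G^*(c)\},$$

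respectively. These expectations use the independent uniform types. Since $\tilde f\ge1/2$ and $G^*=1+o(1)$ uniformly, $\mathcal L^*$ is bounded away from zero.

*Step 3: a complex shift.* Write $b=b^{(1)}b^{(2)}$, where $b^{(1)}=\delta_1t_1\eta^{2D}$ and $b^{(2)}=\delta_2t_2\eta^{D+1}$. Let the $\xi_i$ be real standard normal. Let the $\zeta_i$ be centered complex normal with $E\zeta_i^2=0$ and $E|\zeta_i|^2=1$. Take all of these to be independent, and define

$$\Xi=\sum_{i=1}^J\left[\frac{b^{(2)}\zeta_i}{\delta_2}\,\ell_{2i}+\frac{b^{(1)}\bar\zeta_i+b\chi_{2i}\{\xi_i+\delta_2u_2(z_i;c)\}}{\delta_1}\,\ell_{1i}\right].$$

The function $G$ is entire. We claim that

$$G^*(c)=E_{\zeta,\xi}\,G(c+\Xi). \tag{A.7}$$

By (A.4), adding $\Xi$ to $c$ changes $\Gamma(z_i)$ by $A_i$ and $g(z_i)$ by $b_i\Gamma(z_i)+B_i$, where

$$A_i=b^{(2)}\chi_{2i}\zeta_i,\qquad B_i=b^{(1)}\chi_{1i}\bar\zeta_i+b_i\xi_i.$$

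These pairs are independent over $i$, with $EA_i^2=0$, $EA_iB_i=b_i$, and $EB_i^2=b_i^2$.

Insert the Fourier representation of $\phi$, which is valid for complex arguments. Fubini's theorem applies because $E|A_i|^2+E|B_i|^2\to0$. The expectation of the $i$th numerator is then the bivariate normal density with mean and covariance

$$\begin{pmatrix}\Gamma(z_i)\\ g(z_i)+b_i\Gamma(z_i)\end{pmatrix},\qquad\begin{pmatrix}1&b_i\\ b_i&1+b_i^2\end{pmatrix}.$$

This is the $i$th numerator of $G^*$, which proves (A.7).

By Lemma A.3, the terms of $\Xi$ involving $b^{(2)}$, $b^{(1)}$, and $b$ have norms $O(\eta)$, $O(\eta^D)$, and $O(\delta_2\eta)$, respectively. Moreover, $\Xi$ is affine in $c$. For $|\nu|\le N$, the real polynomial $P_\nu=E_{\zeta,\xi}(c+\Xi)^\nu$ therefore has degree at most $N$ in $c$ and at most $M$ in the atoms, and

$$\|P_\nu-c^\nu\|_*=O(\eta). \tag{A.8}$$

*Step 4: truncation.* For complex $w$,

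$$|G(w)|\le\exp\{C(\eta\|w\|\log n+\eta^2\|w\|^2)\}.$$

Hence the Taylor coefficients $G_\nu$ at zero are bounded for $|\nu|\le N$. Cauchy's estimate for $x\mapsto G(xw)$ on $|x|=\eta^{-1/2}$ gives

$$\Big|G(w)-\sum_{|\nu|\le N}G_\nu w^\nu\Big|\le2\eta^{N/2}\exp\{C(\eta^{1/2}\|w\|\log n+\eta\|w\|^2)\}.$$

At $w=c+\Xi$ the exponential has bounded expectation, since $\|w\|\lesssim1+\sum_i(|\zeta_i|+|\xi_i|)$. As $\eta^{N/2}\le n^{-2}$, we obtain, uniformly on $\mathcal E$ and over $\vartheta\in\mathcal O$,

$$\mathcal L_\vartheta=\sum_{\boldsymbol\lambda,\,|\nu|\le N}\Phi_{\boldsymbol\lambda}G_\nu\,\mu_\vartheta(H,\boldsymbol\lambda,\nu)+O(n^{-2}), \tag{A.9}$$

$$\mathcal L^*=\sum_{\boldsymbol\lambda,\,|\nu|\le N}\Phi_{\boldsymbol\lambda}G_\nu\,E_{\vartheta_0}(W_{\boldsymbol\lambda}P_\nu)+O(n^{-2}). \tag{A.10}$$

*Step 5: matching.* By (A.8), $P_\nu-c^\nu$ is a sum of boundedly many terms $a_0c^{\nu'}\eta^{2x}A$. Here $a_0=O(\eta)$, and $A$ is a monomial of degree $x\le M$ in the atoms. Such a term contributes

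$$a_0\,\mu_{\vartheta_0}(H,\boldsymbol\lambda,\nu')\,G_\nu\,\eta^{2x}A\,\Phi_{\boldsymbol\lambda}$$

to (A.10). By Lemma A.4, this is either $O(n^{-2})$ or an $O(\eta)$ multiple of some $\Phi_{\boldsymbol\lambda'}G_\nu$. The multiplier depends on the data only through $H$. Consequently

$$\mathcal L^*=\sum_{\boldsymbol\lambda,\,|\nu|\le N}\Phi_{\boldsymbol\lambda}G_\nu\,(\mu_{\vartheta_0}+\mu'_n)(H,\boldsymbol\lambda,\nu)+O(n^{-2}) \tag{A.11}$$

for a deterministic array $\mu'_n=O(\eta)$. We set $\mu'_n=0$ on shapes that cannot occur.

The quantity $\mathcal L^*$ is invariant under relabeling. Averaging (A.11) over the $J!$ labelings of the component therefore lets us take $\mu'_n\in\mathcal V$. For large $n$, Lemma A.5 supplies $\vartheta_1\in\mathcal O$ with $\mu_{\vartheta_1}=\mu_{\vartheta_0}+\mu'_n$.

Equations (A.9) and (A.11) now give $\mathcal L_{\vartheta_1}/\mathcal L^*=1+O(n^{-2})$ for every component. On $\mathcal E$, the ratio of the full densities is thus $C_n\{1+O(n^{-1})\}$ for a constant $C_n$. Both laws give $\mathcal E$ probability tending to one, so $C_n\to1$. Together with (A.6), this proves

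$$\mathrm{TV}(P_{\vartheta_1,0},P_{\vartheta_0,b})\to0.$$

Since $\kappa$ in (A.2) is arbitrary, the first assertion follows. The two error probabilities of any test between these laws sum to at least $1-o(1)$, which gives (I) and (II). ∎

### A.4. Proof of Theorem 2

We use the following standard properties of tensor product splines (Schumaker (2007)). For $u\in\mathcal H(p,r)$, a local quasi-interpolant gives $\tilde u\in\mathcal G(m,r)$ with

$$\|u-\tilde u\|_\infty\lesssim m^{-p},\qquad|(u-\tilde u)(z)-(u-\tilde u)(z')|\lesssim m^{-p}(m\|z-z'\|)^{\min(p,1)}. \tag{A.12}$$

The space $\mathcal G(m,r)$ has dimension $O(m^r)$, and its elements satisfy

$$\|\nabla v\|_2\lesssim m\|v\|_2,\qquad\|v\|_\infty^2\lesssim m^r\|v\|_2^2. \tag{A.13}$$

For the last inequality, apply the tensor product inequality to each term of the orthogonal ANOVA decomposition of $v$ under Lebesgue measure.

*Part* (I). Use upright bold letters for data matrices, and write $\mathbf g$, $\boldsymbol\Gamma$, and $\boldsymbol\varepsilon$ for the stacked values. Let $\mathbf Q$ project onto the orthogonal complement of the spline evaluation vectors. By (A.12),

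$$\|\mathbf{Qg}\|^2\lesssim nm_1^{-2p_1},\qquad\|\mathbf Q\boldsymbol\Gamma\|^2\lesssim nm_2^{-2p_2}.$$

Given the $Z_i$, the mean of $\mathbf U^{\mathrm T}\mathbf{QU}$ is at least $n\mathbf I/(2C_0)$, and its entries have variance $O(n)$. So the least eigenvalue of $\mathbf X^{\mathrm T}\mathbf{QX}$ is at least a constant times $n$, with probability tending to one. Also,

$$\mathbf X^{\mathrm T}\mathbf{QX}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\boldsymbol\Gamma^{\mathrm T}\mathbf{Qg}+\mathbf U^{\mathrm T}\mathbf{Qg}+\mathbf X^{\mathrm T}\mathbf Q\boldsymbol\varepsilon. \tag{A.14}$$

The first term is $O(nm_1^{-p_1}m_2^{-p_2})$. Conditional variances show that the other two are $O_P(n^{1/2}m_1^{-p_1})$ and $O_P(n^{1/2})$. This proves (I).

*Part* (II). Put $N_0=n^2h^K\asymp n^{2\rho}$, and note that $nh^K\to0$. The number of pairs in $I_0$ sharing a cube has mean of order $N_0$ and variance $O(N_0)$. The expected number of triples sharing a cube is $o(N_0)$. Thus the number of selected pairs is of order $N_0$ with probability tending to one.

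For a function $v$ independent of $I_0$, Poincaré's inequality gives

$$E\Big\{\sum_e(\Delta_ev)^2\,\Big|\,v\Big\}\lesssim n^2\sum_{\text{cubes}}\iint\{v(z)-v(z')\}^2\,dz\,dz'\lesssim N_0\min(\|v\|_2^2,\,h^2\|\nabla v\|_2^2), \tag{A.15}$$

where the last bound is used only when the gradient exists.

Choose a basis of $\mathcal G(m_a,r_a)$ that is orthonormal under $f$. By (A.13), the vector of basis values has squared norm $O(n/\log^2n)$. We use the matrix Chernoff inequality (Tropp (2012)). For an average of $n'$ independent positive semidefinite $J\times J$ matrices with mean $\mathbf I$ and norm at most $R$, it bounds the probability of an eigenvalue outside $[1/2,3/2]$ by $2Je^{-n'/(10R)}$. We may therefore assume that the Gram matrices on $I_0$ and $I_a$ have all eigenvalues in this interval.

The stacked differences have the form

$$(\Delta_eR_1\{g+\varepsilon\})_e=\mathbf a_1+\mathbf A_1\boldsymbol\varepsilon,\quad(\Delta_eR_2\boldsymbol X^{\mathrm T})_e=\mathbf a_2+\mathbf A_2\mathbf U,\quad(\Delta_eR_1\boldsymbol X^{\mathrm T})_e=\mathbf a_3+\mathbf A_1\mathbf U.$$

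Here $\mathbf A_a$ depends only on the $Z_i$ and is supported on the columns in $I_0\cup I_a$. It has bounded operator norm, by the Gram bounds and the disjointness of the pairs.

The fit of the approximation error in (A.12) has $L_2$ norm $O(m_a^{-p_a})$. Apply (A.13) and (A.15) to this fit, and apply (A.12) to the approximation error itself. We get

$$\|\mathbf a_a\|=O_P(N_0^{1/2}d_a),\qquad d_a=m_a^{-p_a}\min(1,hm_a)^{\bar p_a},\qquad a=1,2.$$

Boundedness of $\Gamma$ similarly gives $\|\mathbf a_3\|=O_P(N_0^{1/2})$. Conditional variances, as in (A.14), now yield

$$(\mathbf a_2+\mathbf A_2\mathbf U)^{\mathrm T}(\mathbf a_1+\mathbf A_1\boldsymbol\varepsilon)=O_P(N_0d_1d_2+N_0^{1/2}).$$

The matrix $\mathbf A_2^{\mathrm T}\mathbf A_1$ has diagonal entry one at paired observations and zero elsewhere, and its squared Frobenius norm is $O(N_0)$. Since $d_2\to0$, Condition (A3) gives

$$(\mathbf a_2+\mathbf A_2\mathbf U)^{\mathrm T}(\mathbf a_3+\mathbf A_1\mathbf U)=\sum_{i\text{ paired}}E(\boldsymbol U_i\boldsymbol U_i^{\mathrm T}\mid Z_i)+o_P(N_0).$$

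The inverse of this matrix is $O_P(N_0^{-1})$. By (2.3), $\widetilde{\boldsymbol\beta}-\boldsymbol\beta=O_P(d_1d_2+N_0^{-1/2})$. Finally, $d_1d_2\lesssim n^{-F(\theta_*)}(\log n)^{2s}$, which proves (II).

*Part* (III). Now $\mathbf I-\mathbf Q$ has rank $o(n)$, so $\|\mathbf{QX}-\mathbf U\|^2=o_P(n)$. Hence $\mathbf X^{\mathrm T}\mathbf{QX}/n\to\mathbf D$ in probability, and the right side of (A.14) equals $\mathbf U^{\mathrm T}\boldsymbol\varepsilon+o_P(n^{1/2})$. The central limit theorem gives the stated limit. The same argument applies to the fit on the active covariates.

After profiling out the splines, the SCAD criterion is $\frac12\|\mathbf Q(\mathbf Y-\mathbf X\boldsymbol\beta)\|^2+n\sum_jp_{\lambda_n}(|\beta_j|)$, where $p_{\lambda_n}$ is the SCAD penalty. At the fit on the active covariates, the gradient of the quadratic term is zero in the active coordinates and $O_P(n^{1/2})=o_P(n\lambda_n)$ in the others. With probability tending to one, the penalty near this fit is constant in the active coordinates and equals $n\lambda_n|\beta_j|$ in each inactive one. The criterion is then locally convex with zero in its subdifferential, so the fit is a local minimizer. ∎
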